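\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\PP}{\mathcal P}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

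\title{On the factorization of quasiconformal mappings of $\RR^3$ into mappings of small dilatation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
An operator with small modulus of averagedness is a homeomorphism of small distortion. Asking for a converse, up to composition and up to a similarity at each point, leads to the classical factorization problem for quasiconformal mappings. We solve this problem in dimension three: every $K$-quasiconformal homeomorphism of $\RR^3$ is a composition of $(1+\eps)$-quasiconformal homeomorphisms, whose number depends only on $K$ and $\eps$. In dimensions $n\ge4$ we obtain such a factorization for monotone quasiconformal mappings, and for all mappings whose dilatation is below a dimensional constant; the general case is left open. The main tool is a correction of conformal structures on thin sets. It uses a proximal operator that is uniformly close to the identity, although its derivative has modulus of averagedness at least $1/4$ on a prescribed set of small measure.
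\end{abstract}

\section{Introduction}

Our standing assumption is that
\[
X=\RR^n\text{ with }n\ge3,\text{ equipped with the Euclidean inner product }\scal{\cdot}{\cdot}.
\]
We write $\|\cdot\|$ for Euclidean and operator norms, and $|E|$ for Lebesgue measure. An operator $T\colon X\to X$ is monotone if $\scal{Tx-Ty}{x-y}\ge0$ for all $x,y$. The proximal operator of a proper lower semicontinuous convex function $\varphi$ is $\mathrm P_\varphi=(\Id+\partial\varphi)^{-1}$; see \cite{BC}. We compare two measures of distortion.

\begin{definition}[modulus of averagedness \cite{BBM}]
For a nonexpansive $T\colon X\to X$, let $k(T)$ be the infimum of all $k\in[0,1]$ such that $T=(1-k)\Id+kN$ with $N$ nonexpansive.
\end{definition}

\begin{definition}[quasiconformality]
A homeomorphism $f$ of $X$ onto $X$ is $K$-quasiconformal if $f\in W^{1,n}_{\rm loc}$ and the singular values $s_1\ge\dots\ge s_n$ of $Df$ satisfy
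\[
K^{-1}s_1^n\le s_1\cdots s_n\le Ks_n^n\quad\text{almost everywhere.}
\]
The least such $K$ is the dilatation of $f$.
\end{definition}

Song and Wang \cite{SW} proved that $T$ is a bi-Lipschitz homeomorphism whenever $k(T)<1/2$, and observed that the converse fails. Their estimate shows that the dilatation of $T$ tends to $1$ as $k(T)\to0$. In the other direction, the derivative of a $(1+\eps)$-quasiconformal mapping is almost everywhere a similarity composed with a symmetric matrix of modulus at most $\eps/2$. Small dilatation is thus what remains of a small modulus when scale and rotation are ignored at each point. Do these mappings generate all bi-Lipschitz homeomorphisms, or even all quasiconformal ones?

This is the \emph{factorization problem} for quasiconformal mappings; see \cite[Conjecture 1.1]{FM}. In the plane the answer is yes, by the measurable Riemann mapping theorem. That theorem has no counterpart for $n\ge3$, where the problem has, to our knowledge, been open in every dimension. Fletcher and Markovic \cite{FM} factored $C^1$ diffeomorphisms of spheres, with a number of factors depending on the map. David, Romney and Schul \cite{DRS} factored bi-Lipschitz embeddings of a cube outside a set of small measure. Spirals and multitwists are treated in \cite{FH,FV}. McMillan \cite{McM} found indecomposable quasiconformal mappings on closed manifolds of dimension at least five.

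\emph{Our aim is to solve the factorization problem in $\RR^3$, and to solve it for two natural classes of mappings in every higher dimension.}

\begin{theorem}[factorization]\label{t:main}
For every $n\ge3$ there is $K_n>1$ with the following property. Let $f$ be a $K$-quasiconformal homeomorphism of $\RR^n$, and suppose that one of the following holds:
\begin{enumerate}
\item $n=3$.
\item $f$ is monotone.
\item $K\le K_n$.
\end{enumerate}
Then, for every $\eps>0$, $f$ is a composition of $(1+\eps)$-quasiconformal homeomorphisms of $\RR^n$, whose number is bounded in terms of $n$, $K$ and $\eps$.
\end{theorem}

Two mappings differ by a mapping of small dilatation as soon as their conformal structures are close. It therefore suffices to find a path of structures, each merely \emph{close} to the structure of some homeomorphism. We split a smooth approximation of $f$ into layers supported on nested, rapidly thinning open sets, and we switch layers off periodically. Left alone, this would make the dilatation accumulate. We instead let the structure relax slowly, and we realize the relaxation approximately by corrections on the thin sets.

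Several ingredients have antecedents. Lemma~\ref{l:prox} belongs to the circle of ideas around the converse of Rademacher's theorem \cite{DPR}. We recall a related use of the Monge--Amp\`ere equation in work of De Philippis, Gennaioli, Pigati and Rindler, and claim no priority for that lemma. Lemma~\ref{l:matrix} is modelled on Iwaniec's observation that the linear dilatation is not rank-one convex \cite{Iw}, and we exploit it by corrugations in the style of Nash, Kuiper and Gromov. Our stopping argument is a corona decomposition, as in \cite{DRS}. The gluing in dimension three follows the method of Sullivan and of Tukia and V\"ais\"al\"a \cite{TV}.

Section~\ref{s:aux} fixes notation. Section~\ref{s:corr} constructs the correction, and Section~\ref{s:layers} the layers. In Section~\ref{s:fact} we factor every quasiconformal mapping that admits a suitable smoothing. Finally, Section~\ref{s:smooth} provides smoothings in the three cases of Theorem~\ref{t:main}.

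\section{Auxiliary results}\label{s:aux}

\subsection{Quasiconformal mappings}

Call $f$ \emph{normalized} if $f(0)=0$ and $\diam f(B(0,1))=1$.

\begin{fact}\label{f:qc}\emph{\cite{Vai,Hei,Geh}}
Let $f$ be $K$-quasiconformal. There are $C,a>0$, depending only on $n$ and $K$, such that the following hold:
\begin{enumerate}
\item $f^{-1}$ is $K$-quasiconformal, $f$ preserves null sets, and the chain rule holds almost everywhere for compositions of quasiconformal mappings.
\item\label{i:qs} \emph{(quasisymmetry)} If $\|x-y\|\le t\|x-z\|$, then
\[\|f(x)-f(y)\|\le C\max\{t^a,t^{1/a}\}\|f(x)-f(z)\|.\]
\item\label{i:geh} $|f(E)|/|f(B)|\le C(|E|/|B|)^a$ for every ball $B$ and measurable $E\subset B$.
\item\label{i:cpt} The normalized $K$-quasiconformal mappings form a compact set under locally uniform convergence. For $K=1$ they are similarities.
\end{enumerate}
\end{fact}

Taylor's formula gives the following. If $g$ is $C^2$ on $B(x,r)$ and $r\|D^2g\|\le L\|Dg\|$ there, then
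\begin{equation}\label{e:koebe}
C_L^{-1}r\|Dg(x)\|\le\diam g(B(x,r))\le C_Lr\|Dg(x)\|.
\end{equation}

\subsection{Conformal structures}

Let $\PP$ be the set of positive definite symmetric matrices of determinant one. Put $d(\alpha,\beta)=(\sum_i\log^2t_i)^{1/2}$, where the $t_i$ are the eigenvalues of $\beta^{-1}\alpha$. Let $\alpha\#_t\beta$ be the point at fraction $t$ on the geodesic from $\alpha$ to $\beta$. By \cite[Chapter 6]{Bha},
\begin{equation}\label{e:cat}
d(\alpha\#_t\beta,\alpha'\#_t\beta')\le(1-t)d(\alpha,\alpha')+t\,d(\beta,\beta').
\end{equation}
An invertible matrix $A$ acts isometrically on $\PP$ by $A^*\alpha=|\det A|^{-2/n}A^T\alpha A$. A \emph{structure} is a measurable $\PP$-valued function. For a quasiconformal $g$, set
\[
(g^*\alpha)(x)=Dg(x)^*\alpha(g(x)),\qquad [g]=g^*I.
\]
If $d([g_1],[g_2])\le t$ almost everywhere, then $g_1\circ g_2^{-1}$ is $e^{nt/2}$-quasiconformal.

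We also measure the mismatch of $\alpha,\beta\in\PP$ by
\begin{equation}\label{e:W}
W(\alpha,\beta)=\min_{c>0}\tr\big((c\beta^{-1}\alpha-I)^4\big).
\end{equation}
By strict convexity the minimizer $c$ is unique and continuous in $(\alpha,\beta)$. Moreover $W(A^*\alpha,A^*\beta)=W(\alpha,\beta)$, $W(\alpha,\alpha)=0$, and
\begin{equation}\label{e:Wd}
W(\alpha,\beta)\le1/16\quad\Rightarrow\quad d(\alpha,\beta)\le C_nW(\alpha,\beta)^{1/4}.
\end{equation}

\subsection{Gauges}

\begin{definition}
A gauge is a bounded $\frac1{10}$-Lipschitz function $\rho\colon X\to[0,\infty)$. Put $U=\{\rho>0\}$. With respect to $\rho$,
\begin{enumerate}
\item a structure is $L$-regular if it is locally Lipschitz on $U$, with pointwise Lipschitz constant at most $L/\rho(x)$ at each $x\in U$;
\item an open set $V\subset U$ is $b$-sparse if $|V\cap B(x,\rho(x))|\le b\rho(x)^n$ for all $x\in U$.
\end{enumerate}
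\end{definition}

Write $d_V$ for the distance to $X\setminus V$. If $V$ is $b$-sparse and $b$ is small, then
\begin{equation}\label{e:dV}
d_V\le C_nb^{1/n}\rho.
\end{equation}

For $0<\kappa\le1/10$, the usual Whitney construction gives a locally finite family of balls $B_i=B(x_i,\kappa\rho(x_i))$ in $U$ whose concentric halves cover $U$. They can be given $J=J(n)$ colours so that balls of one colour are disjoint. We choose $\chi_i\in C_c^\infty(B_i)$ with $0\le\chi_i\le1$, equal to $1$ on the half ball, and with the usual scale-invariant derivative bounds.

Suppose that $\rho$ is $c$-Lipschitz. Take $\kappa=1/10$, and set $\tilde\rho=\sum\rho(x_i)\chi_i/\sum\chi_i$ on $U$ and $\tilde\rho=0$ elsewhere. Then $\tilde\rho$ is smooth on $U$, where
\begin{equation}\label{e:reg}
|\tilde\rho-\rho|\le C_nc\rho,\qquad\|D\tilde\rho\|+\rho\|D^2\tilde\rho\|\le C_nc.
\end{equation}

\section{Correction on a sparse set}\label{s:corr}

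\subsection{A proximal operator}

\begin{lemma}\label{l:prox}
Let $B$ be an open ball of radius $r$, and let $V\subset B$ be open with $|V|\le br^n$. Then there is a nonexpansive $v\colon X\to X$ such that $\|v\|\le C_nb^{1/(2n)}r$ on $B$ and $\dv v\ge1/2$ almost everywhere on $V$.
\end{lemma}

\begin{proof}
We may assume $r=1$. Let $\chi\colon X\to[0,1]$ be continuous with support in $V$. Consider the convex weak$^*$ compact set
\[
\mathcal N=\Big\{\nu\in L^\infty(B)\ \Big|\ 0\le\nu\le1,\ \int\nu\le b\Big\}.
\]
For $\nu\in\mathcal N$, let $\varphi_\nu$ be the convex Alexandrov solution of $\det D^2\varphi=\nu$ in $B$ with zero boundary values, extended by $+\infty$ outside $\overline B$. It exists, is unique, depends continuously on $\nu$ in the uniform norm, and satisfies $-C_nb^{1/n}\le\varphi_\nu\le0$ on $\overline B$; see \cite[Chapter 1]{Gut}.

Define $\Phi(\nu)(y)=\chi(y+\nabla\varphi_\nu(y))$. This function vanishes outside $\mathrm P_{\varphi_\nu}(V)$, which has measure at most $b$ because proximal operators are nonexpansive. So $\Phi(\nu)\in\mathcal N$. Uniform convergence of convex functions implies almost everywhere convergence of their gradients, hence $\Phi$ is weak$^*$ continuous. The Schauder--Tychonoff theorem gives a fixed point $\nu$. Put $\varphi=\varphi_\nu$ and $P=\mathrm P_\varphi$.

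For $x\in B$ we have $\frac12\|x-Px\|^2\le\varphi(x)-\varphi(Px)\le C_nb^{1/n}$. Almost everywhere, $DP$ is symmetric with eigenvalues in $[0,1]$. Outside a null set $Z\supset\partial B$, the function $\varphi$ is twice differentiable at $y\in B$, and $\det D^2\varphi(y)=\chi(y+\nabla\varphi(y))$. Let $x$ be a point of differentiability of $P$ with $\chi(x)=1$.

Case 1: $Px\in Z$. By the area formula, $DP(x)$ is singular for almost every such $x$.

Case 2: $Px\notin Z$. Then $DP(x)=(I+D^2\varphi(Px))^{-1}$ and $\det D^2\varphi(Px)=1$.

In both cases $DP(x)$ has an eigenvalue at most $1/2$, that is, $k(DP(x))\ge1/4$. Hence $\dv(\Id-P)\ge1/2$ almost everywhere on $\{\chi=1\}$. Now let these sets exhaust $V$, and take for $v$ a locally uniform subsequential limit of the nonexpansive operators $\Id-P$.
\end{proof}

\subsection{An alternative for matrices}

For $\alpha,\beta\in\PP$, let $c$ be the minimizer in \eqref{e:W}. Define a polynomial in the matrix $Y$ by
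\begin{align*}
p_{\alpha,\beta}(Y)&=\tr\big((c\beta^{-1}(I+Y)^T\alpha(I+Y)-I)^4\big)\\
&=W(\alpha,\beta)+\ell(Y)+q(Y)+O(\|Y\|^3),
\end{align*}
where $\ell$ is linear and $q$ is quadratic. Its coefficients are continuous in $(\alpha,\beta)$, and
\begin{equation}\label{e:major}
W((I+Y)^*\alpha,\beta)\le p_{\alpha,\beta}(Y).
\end{equation}

\begin{lemma}\label{l:matrix}
Let $\alpha\ne\beta$. Then one of the following holds:
\begin{itemize}
\item[\rm(I)] There is a matrix $T$ such that $\ell(TY)=-\tr Y$ for all $Y$.
\item[\rm(II)] There are $a,a'\in X$ and a unit vector $\xi$ such that
\[\ell(a\xi^T)=0,\qquad q(a\xi^T)\le-1,\qquad\ell(a'\xi^T)=1.\]
\end{itemize}
On a compact set of such pairs, $T$, $a$ and $a'$ can be chosen uniformly bounded.
\end{lemma}

\begin{proof}
Conjugating $Y$ by $\beta^{1/2}$, we may assume $\beta=I$. Put $G=c\alpha$ and $S=G-I\ne0$. Then $\ell(Y)=8\tr(S^3GY)$.

Case 1: $S$ is invertible. Then (I) holds with $T=-(8S^3G)^{-1}$.

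Case 2: $Sv=0$ for a unit vector $v$. Minimality of $c$ gives $\tr(S^3G)=0$. So $S$ has eigenvalues of both signs, all larger than $-1$. Hence there is a nonzero $z$ in the range of $S$ with $\scal{S^3(I+S/2)z}{z}=0$, that is,
\[
\scal{S^3z}{z}=-\tfrac12\|S^2z\|^2<0.
\]
For small $t>0$ set $\xi=v+tz$, $y=v-t(z+Sz/2)$, $a=G^{-1}y$ and $Z=y\xi^T+\xi y^T$. Then $\ell(a\xi^T)=8\scal{S^3y}{\xi}=0$ and
\[
q(a\xi^T)=4\scal{Ga}{a}\scal{S^3\xi}{\xi}+4\tr(S^2Z^2)+2\tr(SZSZ).
\]
We have $\scal{Ga}{a}=1+O(t^2)$ and $SZ=-\frac t2S^2z\,v^T+O(t^2)$. The three terms are therefore $-2t^2\|S^2z\|^2$, $t^2\|S^2z\|^2$ and $0$, up to $O(t^3)$. So $q(a\xi^T)<0$ for small $t$. Since $S^3\xi\ne0$, a vector $a'$ exists, and rescaling gives (II).

Both alternatives persist for nearby pairs with locally bounded data. In (II), rescale $a'$, replace $a$ by $a-\ell(a\xi^T)a'$, and rescale $a$. Compactness gives the last assertion.
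\end{proof}

\subsection{The correction}

\begin{proposition}[correction]\label{p:corr}
Let $\Lambda>0$ and $0<\delta\le1/50$. There is $\gamma=\gamma(n,\Lambda,\delta)\in(0,\delta)$ such that, for every $L$, the following holds for all sufficiently small $b$, depending on $n,\Lambda,\delta,L$.

Let $\rho$ be a gauge, let $\alpha,\beta$ be $L$-regular structures with $d(\beta,I)\le\Lambda$ and $W(\alpha,\beta)\le\delta$ on $U=\{\rho>0\}$, and let $V\subset U$ be $b$-sparse. Then there is a homeomorphism $h$ of $X$ such that
\begin{enumerate}
\item $h-\Id$ is $\frac12$-Lipschitz and $\|h-\Id\|\le\rho$;
\item $W(h^*\alpha,\beta)\le2\delta$ almost everywhere on $U$;
\item on $V$, the map $h$ is smooth, $d_V\|D^2h\|\le1$, and $W(h^*\alpha,\beta)\le\delta-\gamma$.
\end{enumerate}
\end{proposition}

\begin{proof}
Constants in $O(\cdot)$ depend only on $n,\Lambda,\delta$, and $\mu>0$ is small in terms of these. Choose $\kappa$, depending also on $\mu$ and $L$, so that the coefficients of $p_{\alpha(y),\beta(z)}$ vary by at most $\mu^3$ as $y,z$ range over any ball $B(x,4\kappa\rho(x))$.

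Take the balls $B_i$, with radii $r_i=\kappa\rho(x_i)$ and colours $j(i)\in\{1,\dots,J\}$. Say that $B_i$ has type 0 if $W(\alpha(x_i),\beta(x_i))<\delta/2$. Otherwise assign it type I or II according to Lemma~\ref{l:matrix} at $x_i$, with bounded data $T_i$ or $(a_i,a_i',\xi_i)$.

\emph{Balls of type II.} Put $\nu_i=\mu^{-2j(i)}/r_i$ and $\psi_i(x)=\nu_i\scal{\xi_i}{x}$. Write $l\prec i$ if $B_l$ has type II, meets $B_i$, and has a smaller colour. Let $q_{il}$ be the value on $(a_i\xi_i^T,a_l\xi_l^T)$ of the symmetric bilinear form of $q$ at $x_i$. Summing over the balls of type II, define
\begin{align*}
u_1&=\sum_i\nu_i^{-1}\chi_i\sin\psi_i\;a_i,\\
u_2&=-\sum_i\nu_i^{-1}\chi_i\Big(\tfrac14q_{ii}\chi_i\sin2\psi_i+2\sum_{l\prec i}q_{il}\chi_l\cos\psi_l\sin\psi_i\Big)a_i'.
\end{align*}
In the $i$th summands, every derivative that does not fall on $\psi_i$ contributes $O(\mu^2)$. Let $\ell,q$ belong to any pair $(\alpha(y),\beta(z))$ with $y,z\in B(x,4\kappa\rho(x))$. Using $\cos^2\psi=(1+\cos2\psi)/2$, we obtain at $x$
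\begin{equation}\label{e:II}
\ell(Du_1)=O(\mu^2),\qquad q(Du_1)+\ell(Du_2)\le-\tfrac12\sum_{\rm II}\chi_i^2+O(\mu^2).
\end{equation}

\emph{Balls of type I.} Apply Lemma~\ref{l:prox} to $V\cap2B_i$ in $2B_i$, where $2B_i=B(x_i,2r_i)$. If $b$ is small, the resulting $v_i$ satisfies $\|v_i\|\le\mu r_i$ on $2B_i$, and $d_V\le r_i$ on $B_i$ by \eqref{e:dV}. Let $\sigma=c\,d_V$, with $c$ a small dimensional constant, and let $\tilde\sigma$ be as in \eqref{e:reg}. With a standard mollifier $\zeta$ supported in the unit ball, set
\[
\tilde v_i(x)=\int v_i(x+\tilde\sigma(x)y)\zeta(y)\,dy.
\]
This map is $2$-Lipschitz, and smooth on $V$ with $d_V\|D^2\tilde v_i\|\le C_n$. For $x\in V\cap B_i$ the integral involves only points of $V\cap2B_i$, so $\dv\tilde v_i(x)\ge1/2-C_nc\ge1/4$. Summing over the balls of type I, put $u_3=\sum_i\chi_iT_i\tilde v_i$. Then, on $V$,
\begin{equation}\label{e:I}
\ell(Du_3)=-\sum_{\rm I}\chi_i\dv\tilde v_i+O(\mu)\le-\tfrac14\sum_{\rm I}\chi_i+O(\mu).
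\end{equation}

\emph{The map $h$.} Define $h=\Id+\mu u_1+\mu^2(u_2+u_3)$ on $U$, and $h=\Id$ elsewhere. Then $\|h-\Id\|=O(\mu\kappa\rho)$ and $Dh=I+O(\mu)$. This gives (i), and $h$ is a homeomorphism by the contraction principle. Apply \eqref{e:major} to the pair $(\alpha(h(x)),\beta(x))$ with $Y=Dh(x)-I$. It gives
\[
W(h^*\alpha,\beta)\le W(\alpha,\beta)+O(\mu)\quad\text{almost everywhere on }U,
\]
and so (ii). On $V$ the same bound holds everywhere, and \eqref{e:II} and \eqref{e:I} improve it to
\[
W(h^*\alpha,\beta)\le\delta-\mu^2\Big(\tfrac12\sum_{\rm II}\chi_i^2+\tfrac14\sum_{\rm I}\chi_i\Big)+O(\mu^3).
\]
Each $x\in V$ has $\chi_i(x)=1$ for some $i$. If $B_i$ has type I or II, the right side is at most $\delta-\mu^2/8$. If it has type 0, then $W(h^*\alpha,\beta)\le\delta/2+O(\mu)$ at $x$. So we may take $\gamma=\mu^2/8$.

Finally, on $V$ we have $\|D^2h\|=O(\mu^{-2J}/(\kappa\rho))+O(\mu^2/d_V)$. By \eqref{e:dV}, this is at most $1/d_V$ when $b$ is small.
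\end{proof}

\section{Decomposition into layers}\label{s:layers}

For a quasiconformal $f$, put $\lambda(x,r)=r^{-1}\diam f(B(x,r))$. By quasisymmetry, $\lambda$ changes by a bounded factor when $r$ changes by a bounded factor and $x$ moves by a bounded multiple of $r$.

\begin{definition}[smoothing]\label{d:sm}
An $M$-smoothing of $f$ is a smooth map $(x,r)\mapsto f_r(x)$ on $X\times(0,\infty)$ with the following properties. Here $\nabla$ differentiates in $(x,r)$, $D$ differentiates in $x$, and $\lambda=\lambda(x,r)$.
\begin{itemize}
\item[\rm(S1)] $r^{-1}\|f_r(x)-f(x)\|+\|\nabla f_r(x)\|+r\|\nabla^2f_r(x)\|\le M\lambda$, and $\|Df_r(x)^{-1}\|\le M/\lambda$.
\item[\rm(S2)] If $P$ is affine and $\eta:=r^{-1}\sup_{B(x,Mr)}\|f-P\|\le\lambda/M$, then $\|Df_r(x)-DP\|\le M\eta$.
\end{itemize}
\end{definition}

\begin{proposition}[layers]\label{p:layers}
Let $f$ be $K$-quasiconformal with an $M$-smoothing. There is $C_0=C_0(n,K,M)$, and for each $b>0$ there is $C_b=C_b(n,K,M,b)$, with the following property. For all $r_0,R>0$ there are gauges
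\[
R\equiv\rho_0\ge\rho_1\ge\dots\ge\rho_{m_*}\equiv0
\]
and $C_0$-quasiconformal mappings $g_s$, $0\le s\le m_*$, with $g_0=f_{r_0+R}$ and $g_{m_*}=f_{r_0}$. For integers $0\le m<m_*$ and $\theta\in[0,1]$, write
\[
U_m=\{\rho_m>0\},\qquad\phi=\phi_{m,\theta}=g_m^{-1}\circ g_{m+\theta},\qquad V=\phi(U_{m+1}).
\]
Then:
\begin{enumerate}
\item\label{i:l1} $[g_m]$ is $C_0$-regular with respect to $\rho_m$.
\item\label{i:l2} $\|\phi-\Id\|\le C_0\rho_m$ and $\rho_m/2\le\rho_m\circ\phi\le2\rho_m$.
\item\label{i:l3} $V$ is $b$-sparse with respect to $\rho_m$.
\item\label{i:l4} On $U_{m+1}$ the map $\phi$ is smooth, $\rho_{m+1}\|D^2\phi\|\le C_0\|D\phi\|$, and $\rho_{m+1}\|D\phi\|\le C_0\,d_V\circ\phi$.
\item\label{i:l5} For almost every $x\in U_m$, both $\phi(x)$ and $D\phi(x)$ are continuous and piecewise smooth in $\theta$, with $\|\partial_\theta\phi(x)\|\le C_b\rho_m(x)$ and $\|\partial_\theta D\phi(x)\|\le C_b\|D\phi(x)\|$.
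\end{enumerate}
\end{proposition}

\begin{proof}
Write $A(x,r)=Df_r(x)$ and $\eps_0=1/(10M^2)$. Let $c_0\le1/10$ be a small constant depending on $n,K,M$. Its smallness is used only in Steps 3 and 4, where the constants $C$ do not depend on it.

\emph{Step 1: stopping.} Put $\sigma_0\equiv R$. Given a $c_0$-Lipschitz gauge $\sigma_i$, let $s_i(x)$ be the largest $s\in[0,\sigma_i(x)]$ such that
\[
\|A(x,r_0+s)-A(x,r_0+\sigma_i(x))\|\ge\eps_0\|A(x,r_0+\sigma_i(x))\|,
\]
and let $s_i(x)=0$ if there is none. The function $s_i$ is upper semicontinuous. Let
\[
\sigma_{i+1}(x)=\max_y\big(s_i(y)-c_0\|x-y\|\big)
\]
be its least $c_0$-Lipschitz majorant. By (S1) there is $\eps_1=\eps_1(n,K,M)\in(0,1)$ such that $s_i\le((1-\eps_1)\sigma_i-\eps_1r_0)^+$. The right side is $c_0$-Lipschitz, so
\begin{equation}\label{e:decay}
s_i\le\sigma_{i+1}\le\big((1-\eps_1)\sigma_i-\eps_1r_0\big)^+.
\end{equation}
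In particular $\sigma_i\equiv0$ for large $i$.

\emph{Step 2: sparseness.} We claim that for each $b'>0$ there is an integer $p=p(n,K,M,b')$ such that $\{\sigma_{i+p}>0\}$ is $b'$-sparse with respect to $\sigma_i$, for all $i$.

Fix $x_0$ with $\sigma_i(x_0)>0$. Rescale the domain and the target so that $\sigma_i(x_0)=1$ and $\lambda(x_0,1)=1$. Let $p\ge2/\eps_1$, and let $x\in B(x_0,1)$ satisfy $\sigma_{i+p}(x)>0$. Then $r_0\le1$ by \eqref{e:decay}. Put $y_p=x$, and for $j=p-1,\dots,0$ choose $y_j$ with
\[
\sigma_{i+j+1}(y_{j+1})=s_{i+j}(y_j)-c_0\|y_{j+1}-y_j\|.
\]
Downward induction gives $s_{i+j}(y_j)>0$ and $c_0\|y_j-x\|\le s_{i+j}(y_j)$. Hence $\sigma_i(y_0)\le\sigma_i(x)+(1-\eps_1)\sigma_i(y_0)$, and so $\sigma_i(y_0)\le2/\eps_1$.

Set $t_j=r_0+s_{i+j}(y_j)$ and $t_j'=r_0+\sigma_{i+j}(y_j)$. The $p$ intervals $[t_j,t_j']\subset(0,3/\eps_1]$ do not overlap, and
\begin{equation}\label{e:jumps}
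\begin{gathered}
t_j\le(1-\eps_1)t_j',\qquad\|y_j-x\|\le t_j/c_0,\\
\|A(y_j,t_j)-A(y_j,t_j')\|\ge\eps_0\|A(y_j,t_j')\|.
\end{gathered}
\end{equation}
We show that this is impossible for large $p$, unless $x$ lies in one of three sets of measure at most $b'/3$.

First, there is $H$ such that, outside the first set,
\[
H^{-1}\le\lambda(x,r)\le H\qquad\text{for all }r\le3/\eps_1.
\]
Indeed, $\lambda(x,r)^n$ is comparable to $|f(B(x,r))|/r^n$. By the Vitali covering lemma, the set where the upper bound fails has measure $O(H^{-n})$, and the set where the lower bound fails has an image of measure $O(H^{-n})$. Apply Fact~\ref{f:qc}\ref{i:geh} to $f^{-1}$. For $x$ outside the first set, it follows that $\lambda(y,r)$ and $\|A(y,r)\|$ are at least some $1/H'$ whenever $r\le3/\eps_1$ and $\|y-x\|\le r/c_0$.

Next let $\eta>0$ be small in terms of $H'$, $M$ and $c_0$. Consider integers $k$ with $2^{-k}\le3/\eps_1$. Call $k$ \emph{flat} at $x$ if $\|f-P\|\le\eta2^{-k}$ on $B(x,2^{-k}/\eta)$ for some affine $P$. Let $E_k(x)$ be the mean of $Df$ over the dyadic cube of side $2^{-k}$ containing $x$. If $k$ is flat, then (S2) and the divergence theorem give
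\begin{equation}\label{e:flat}
\|A(y,r)-E_k(x)\|\le\frac{\eps_0}{4H'}\qquad(2^{-k}\le r<2^{1-k},\ \|y-x\|\le r/c_0).
\end{equation}

On any fixed ball about $x_0$, the $W^{1,2}$ norm of $f-f(x_0)$ is bounded. Dorronsoro's inequality \cite{Dor} therefore bounds
\[
\int_{B(x_0,1)}\sum_k\ \inf_P\ 2^{k(n+2)}\int_{B(x,2^{1-k}/\eta)}\|f-P\|^2\ dx.
\]
Outside the first set, the maps $z\mapsto2^k(f(x+2^{-k}z)-f(x))$ form a precompact family, by quasisymmetry. So every $k$ that is not flat contributes a definite amount to the sum. Thus, outside a second set, the number of such $k$ is bounded.

Finally, $(E_k)$ is an $L^2$-bounded martingale. Stop it each time it has moved by $\eps_0/(4H')$. By orthogonality of increments, the number of stops is bounded outside a third set. The same bound holds for the number of non-overlapping index intervals over which $E_k$ changes by at least $\eps_0/(2H')$.

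By \eqref{e:jumps}, each dyadic range of scales contains boundedly many of the numbers $t_j,t_j'$. So for all but boundedly many $j$, both $t_j$ and $t_j'$ lie in flat ranges. By \eqref{e:jumps} and \eqref{e:flat}, each such $j$ gives one of these index intervals. This bounds $p$ and proves the claim.

\emph{Step 3: the mappings.} With $\tilde\sigma_i$ as in \eqref{e:reg}, put
\[
G_i(x)=f_{r_0+\tilde\sigma_i(x)}(x),\qquad A_i(x)=A(x,r_0+\sigma_i(x)).
\]
For $p$ as in Step 2, define $\rho_m=\sigma_{mp}$, and
\[
g_s=(1-\tau)G_i+\tau G_{i+1}\qquad\text{when }sp=i+\tau,\ 0\le\tau\le1.
\]
By (S1), $\|DG_i-A_i\|\le Cc_0\|A_i\|$ almost everywhere. By Step 1, $\|A_{i+1}-A_i\|\le\eps_0\|A_i\|$. Hence $\|A_i^{-1}Dg_s-I\|\le1/5$ almost everywhere. As $A_i$ is continuous, $g_s$ is locally bi-Lipschitz. It is proper, since (S1) and quasisymmetry give $\|g_s(x)-f(x)\|=o(\|f(x)\|)$ at infinity. So $g_s$ is a homeomorphism, and it is $C$-quasiconformal.

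Moreover, (S1) and \eqref{e:reg} give
\begin{equation}\label{e:second}
\rho_m\|D^2g_s\|\le C\|Dg_s\|\quad\text{on }U_m,\text{ for }s\le m.
\end{equation}
This proves \ref{i:l1}.

\emph{Step 4: the estimates.} Let $x\in U_m$, $\rho=\rho_m(x)$ and $s=m+\theta$. Then
\begin{equation}\label{e:disp}
\|g_s(x)-g_m(x)\|\le C\rho\,\lambda(x,r_0+\rho)\le C\rho\|Dg_m(x)\|.
\end{equation}
For $\rho\le r_0$ this follows from the bound on $\partial_rf_r$, and for $\rho>r_0$ from the bound on $f_r-f$. By \eqref{e:koebe} and quasisymmetry, $\|\phi(x)-x\|\le C\rho$. Off $U_m$ we have $g_s=g_m$. Taking $c_0$ small gives \ref{i:l2}. It also makes $\rho_m$, and by \eqref{e:second} $\|Dg_m\|$, comparable at all points of the balls $B(x,C\rho)$ used below.

The set $\phi^{-1}(B(x,\rho))$ lies in $B'=B(x,C\rho)$. We have $|U_{m+1}\cap B'|\le Cb'|B'|$ and $|\phi(B')|\le C\rho^n$. Since $\phi$ is $C$-quasiconformal, Fact~\ref{f:qc}\ref{i:geh} gives \ref{i:l3} for a suitable $b'$.

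For $x\in U_{m+1}$, \eqref{e:koebe} yields
\begin{align*}
\rho_{m+1}(x)\|Dg_s(x)\|&\le C\diam g_s(B(x,\rho))\\
&\le C\diam g_m(B(x,C\rho))\le C\rho\|Dg_m(\phi(x))\|.
\end{align*}
Thus $\rho_{m+1}\|D\phi\|\le C\rho_m$. Differentiating $g_m\circ\phi=g_s$ twice and using \eqref{e:second}, we get the first inequality in \ref{i:l4}. The second follows from \eqref{e:koebe} and quasisymmetry, because $\phi(B(x,\rho_{m+1}(x)))\subset V$.

Lastly, $\|\partial_sg_s(x)\|\le Cp\rho\|Dg_m(x)\|$ by \eqref{e:disp}, and $\|\partial_sDg_s\|\le Cp\|Dg_s\|$ by Step 3. Differentiating $g_m\circ\phi=g_s$ and $(Dg_m\circ\phi)D\phi=Dg_s$ in $\theta$ gives \ref{i:l5}.
\end{proof}

\section{Factorization theorem}\label{s:fact}

\begin{theorem}[factorization from a smoothing]\label{t:fact}
Let $f$ be a $K$-quasiconformal homeomorphism of $X$ that has an $M$-smoothing, and let $\eps>0$. Then $f$ is a composition of $(1+\eps)$-quasiconformal homeomorphisms, whose number is bounded in terms of $n,K,M,\eps$.
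\end{theorem}

\begin{proof}
\emph{Step 1: constants.} Take $C_0$ from Proposition~\ref{p:layers}. Choose $\Lambda_0$ such that $d([g],I)\le\Lambda_0$ for every $C_0$-quasiconformal $g$, and put $\Lambda=21\Lambda_0$. Let $\delta$ be small in terms of $n$ and $\eps$, and take $\gamma$ from Proposition~\ref{p:corr}. Choose $\tau\in(0,1)$ so that
\begin{equation}\label{e:tau}
W(\alpha,\beta')\le W(\alpha,\beta)+\gamma
\end{equation}
whenever $d(\beta,I)\le\Lambda$, $W(\alpha,\beta)\le2\delta$ and $d(\beta,\beta')\le2\Lambda\tau$. Choose an integer $N$ with $(1-\tau)^N\le1/2$.

It remains to choose $L$ and $b$. In the notation of Proposition~\ref{p:layers}, let $\alpha$ be $L$-regular with respect to $\rho_m$, with $d(\alpha,I)\le\Lambda+1$. Let $h$ be either $\Id$ or a map given by Proposition~\ref{p:corr} for $\rho_m$ and $V$. On $U_{m+1}$, the pointwise Lipschitz constant of $\phi^*h^*\alpha$ is at most
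\[
C\Big(\frac{\|D^2\phi\|}{\|D\phi\|}+\frac{\|D\phi\|}{d_V\circ\phi}+\frac{L\|D\phi\|}{\rho_m\circ\phi}\Big)\le\frac{C_1(1+Lb^{1/n})}{\rho_{m+1}},
\]
by Proposition~\ref{p:layers}\ref{i:l4} and \eqref{e:dV}. Here $C_1\ge C_0$ depends only on $n$ and $C_0$. Put $L=2C_1$, and take $b\le L^{-n}$ small enough for Proposition~\ref{p:corr}. Then
\begin{equation}\label{e:keep}
\phi^*h^*\alpha\text{ is $L$-regular with respect to }\rho_{m+1}.
\end{equation}
Now apply Proposition~\ref{p:layers} with this $b$ and arbitrary $r_0,R$. No constant below depends on $r_0$ or $R$.

\emph{Step 2: a bounded family of structures.} For $t\in[0,N]$, set
\[
\theta_m=\min\{1,(t-(m\bmod N))^+\},\qquad\phi_m=\phi_{m,\theta_m},\qquad\omega_m=[g_0]\#_{\theta_m}[g_m].
\]
Define $\beta_0=[g_0]$ and
\[
\beta_m'=\begin{cases}\beta_m\#_\tau\omega_m&\text{on }U_m,\\ \beta_m&\text{off }U_m,\end{cases}\qquad\beta_{m+1}=\phi_m^*\beta_m'.
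\]
Since $\phi_m$ is the identity off $U_m$, we have $\beta_{m+1}=\beta_m$ almost everywhere there. Write $\beta^t=\beta_{m_*}$. Because $\phi_{m,0}=\Id$ and $\phi_{m,1}^*[g_m]=[g_{m+1}]$,
\begin{equation}\label{e:ends}
\beta^0=[g_0],\qquad\beta^N=[g_{m_*}].
\end{equation}

We claim that $d(\beta_m,I)\le\Lambda$. Let $y_m$ be the essential supremum of $d(\beta_m,I)$ on $U_m$. Each period of $N$ indices consists of a run with $\theta_m=1$, at most one index with $0<\theta_m<1$, and a run with $\theta_m=0$.

In the first run, each step multiplies the bound for $d(\beta_m,[g_m])$ on $U_m$ by $1-\tau$. In the last run, the same is true of $d(\beta_m,[g_0])$. So a run of length $j$ starting at $m$ gives
\[
y_{m+j}\le(1-\tau)^jy_m+2\Lambda_0.
\]
The remaining index gives $y_{m+1}\le(1-\tau)y_m+3\Lambda_0$, since $d([\phi_m],I)\le2\Lambda_0$. A full period thus turns a bound $y$ into $y/2+7\Lambda_0$. Hence $y_m\le14\Lambda_0$ at the start of each period, and $y_m\le21\Lambda_0$ always. The same estimates bound $\beta_{m+1}$ on all of $U_m$, which proves the claim.

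By \eqref{e:cat} and \eqref{e:keep}, induction now shows that $\beta_m$ and $\beta_m'$ are $L$-regular with respect to $\rho_m$.

\emph{Step 3: dependence on $t$.} Compare two parameters $t$ and $t'$, and let $e_m$ be the essential supremum over $X$ of the distance between their structures $\beta_m$. On $U_m$, \eqref{e:cat} shows that the two structures $\beta_m'$ are within $(1-\tau)e_m+2\Lambda_0|t-t'|$ of each other. In the formula
\[
\beta_{m+1}(x)=D\phi_m(x)^*\beta_m'(\phi_m(x)),
\]
changing $\phi_m$ costs at most a constant times $|t-t'|$. This follows from Proposition~\ref{p:layers}\ref{i:l2} and \ref{i:l5}, and the regularity of $\beta_m'$. Therefore
\[
e_{m+1}\le\max\{e_m,(1-\tau)e_m+C_2|t-t'|\},\qquad e_0=0,
\]
with $C_2=C_2(n,K,M,\eps)$. Consequently,
\begin{equation}\label{e:lip}
d(\beta^t,\beta^{t'})\le C_2|t-t'|/\tau\quad\text{almost everywhere.}
\end{equation}

\emph{Step 4: approximate realization.} Fix $t$. We construct quasiconformal mappings $F_m$ such that $\alpha_m=[F_m]$ is $L$-regular with respect to $\rho_m$, and
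\[
W(\alpha_m,\beta_m)\le\delta\text{ on }U_m,\qquad W(\alpha_m,\beta_m)\le3\delta\text{ almost everywhere on }X.
\]
Start with $F_0=g_0$. Given $F_m$, apply Proposition~\ref{p:corr} to $\rho_m$, $\alpha_m$, $\beta_m$ and $V=\phi_m(U_{m+1})$. With the resulting map $h_m$, put
\[
F_{m+1}=F_m\circ h_m\circ\phi_m,\qquad\text{so that}\quad\alpha_{m+1}=\phi_m^*h_m^*\alpha_m.
\]
By \eqref{e:tau}, $W(h_m^*\alpha_m,\beta_m')$ is at most $\delta$ on $V$, and at most $3\delta$ almost everywhere on $U_m$. Pulling both structures back by $\phi_m$ preserves $W$, and nothing changes off $U_m$. Regularity follows from \eqref{e:keep}, as $d(\alpha_m,\beta_m)\le1$ by \eqref{e:Wd}. This completes the induction. The mapping $F^t=F_{m_*}$ satisfies
\begin{equation}\label{e:real}
d([F^t],\beta^t)\le C_n(3\delta)^{1/4}\quad\text{almost everywhere.}
\end{equation}

\emph{Step 5: conclusion.} Choose an integer $l\ge C_2N/(\tau\delta)$, and consider the list
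\[
f_{r_0+R},\quad F^0,\quad F^{N/l},\quad F^{2N/l},\quad\dots,\quad F^N,\quad f_{r_0}.
\]
By \eqref{e:ends}, \eqref{e:lip} and \eqref{e:real}, consecutive members have structures within $2C_n(3\delta)^{1/4}+\delta$ of each other. For small $\delta$ they thus differ by left composition with a $(1+\eps)$-quasiconformal mapping.

Normalize every member by a dilation and a translation of the target, and let $r_0\to0$ and $R\to\infty$. By Fact~\ref{f:qc}\ref{i:cpt}, the whole list converges along a subsequence, and consecutive limits still differ by $(1+\eps)$-quasiconformal mappings. The last limit is $f$, up to a similarity. By the bound on second derivatives in (S1), the first limit is a $C_0$-quasiconformal linear map $A$. Write $A=O(S^{1/j})^j$, with $O$ orthogonal and $S$ positive definite. For $j=j(C_0,\eps)$ large, $S^{1/j}$ is $(1+\eps)$-quasiconformal. This gives the factorization.
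\end{proof}

\section{Existence of smoothings}\label{s:smooth}

\subsection{Monotone mappings and small dilatation}

Let $\zeta$ be an even, smooth, compactly supported function with integral one, and put $\zeta_r=r^{-n}\zeta(\cdot/r)$. Convolution with $\zeta_r$ reproduces affine maps. So $f_r=f*\zeta_r$ satisfies all the requirements of Definition~\ref{d:sm}, except possibly the bound on $Df_r^{-1}$.

\begin{proposition}\label{p:conv}
There is $K_n>1$ such that the following holds. If $f$ is $K$-quasiconformal, and either $K\le K_n$ or $f$ is monotone, then $f$ has an $M$-smoothing with $M=M(n,K)$.
\end{proposition}

\begin{proof}
Both classes are invariant under translations and dilations of the domain and the target. It suffices to find $\zeta$ such that $D(f*\zeta)(0)$ is uniformly invertible for the normalized members of the class.

Case 1: $K$ is close to $1$. By Fact~\ref{f:qc}\ref{i:cpt}, a normalized $f$ is close to a normalized similarity, so any fixed $\zeta$ works.

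Case 2: $f$ is monotone. The normalized members form a compact family of uniformly polynomial growth. Let $\Gamma$ be the standard Gaussian density. Then $A_f=\int Df\,\Gamma$ is continuous in $f$, by integration by parts.

Suppose that $A_fv=0$ with $v\ne0$. Since $Df+Df^T$ is positive semidefinite, $\scal{Df\,v}{v}=0$ and $(Df+Df^T)v=0$ almost everywhere. Thus $u=\scal{f}{v}$ is constant along $v$, and so is $w=\partial_vf=-\nabla u$. Hence $f(x+tv)=f(x)+tw(x)$, and $w$ is continuous. Monotonicity at the points $x+tv$ and $y+tv$, for all real $t$, forces $\scal{w(x)-w(y)}{x-y}=0$. So $u$ is both convex and concave, and $w$ is constant. Then $w=A_fv=0$, which contradicts the injectivity of $f$.

By compactness, $A_f$ is uniformly invertible. A sufficiently wide smooth truncation of $\Gamma$, normalized to have integral one, is the required $\zeta$.
\end{proof}

\subsection{Dimension three}

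We use three classical theorems.

\begin{fact}\label{f:top}
Let $\Omega\subset\RR^3$ be open.
\begin{enumerate}
\item\label{i:moise} \emph{(Moise, Munkres; see \cite{Moi,Mun,Ham} and \cite[Essay V]{KS})} A topological embedding $\Omega\to\RR^3$ that is a smooth embedding near a relatively closed set $Z$ is a uniform limit of smooth embeddings that agree with it near $Z$.
\item\label{i:ek} \emph{(Edwards--Kirby \cite[Theorem 5.1]{EK})} Let $Y\subset\Omega$ be compact, let $Z$ be closed, and let $Z'$ be a neighbourhood of $Z$. For every $\eps>0$ there is $\eta>0$ as follows. If $h\colon\Omega\to\RR^3$ is an embedding with $\|h-\Id\|\le\eta$ and $h=\Id$ on $Z'\cap\Omega$, then there is a homeomorphism $\psi$ of $\RR^3$, compactly supported in $\Omega$, such that $\|\psi-\Id\|\le\eps$, $\psi=h$ near $Y$, and $\psi=\Id$ near $Z$.
\item\label{i:cerf} \emph{(Cerf \cite{Cerf})} A compactly supported diffeomorphism of an open cube is joined to $\Id$ by a compactly supported smooth isotopy.
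\end{enumerate}
\end{fact}

Call a family of smooth embeddings \emph{tame} if the maps, their derivatives of each order, and the inverses of their first derivatives are uniformly bounded on compact sets. For isotopies we include derivatives in time.

\begin{lemma}\label{l:cut}
In Fact~\ref{f:top}\ref{i:ek}, suppose that $h$ ranges over a tame family of smooth embeddings. Then $\psi$ can be chosen in a tame family of diffeomorphisms, with the last condition read as $\psi=\Id$ on $Z$. If $\Omega$ is a cube, then $\psi$ is joined to $\Id$ by a tame family of isotopies compactly supported in $\Omega$. The number $\eta$ does not depend on the tame family.
\end{lemma}

\begin{proof}
For a single smooth embedding $h^0$, apply Fact~\ref{f:top}\ref{i:ek} with $\eps/3$, and then \ref{i:moise} and \ref{i:cerf}. This gives a diffeomorphism $\psi^0$ and an isotopy. Take $\chi\in C_c^\infty(\Omega)$ equal to $1$ near $Y$. For admissible $h$ that are $C^1$-close to $h^0$ on a neighbourhood of the support of $\chi$, use
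\[
\psi=\psi^0\circ\big(\Id+\chi\cdot((h^0)^{-1}\circ h-\Id)\big).
\]
The second factor is joined to $\Id$ by a segment of diffeomorphisms. The $C^\infty$ closure of the tame family is compact and consists of admissible embeddings, so finitely many $h^0$ suffice.
\end{proof}

\begin{proposition}\label{p:three}
Every $K$-quasiconformal homeomorphism $f$ of $\RR^3$ has an $M$-smoothing with $M=M(K)$.
\end{proposition}

\begin{proof}
Consider the closed unit cubes of the lattice $\ZZ^3$, with $64$ colours given by the classes modulo $4\ZZ^3$. For a union $Z$ of cubes, $Z(t)$ denotes its open $t$-neighbourhood in the maximum norm. Put $t_j=4^{-j-1}$, and let $\zeta$ be supported in the unit ball.

Tameness is understood cube by cube, after translating the cube to the origin. Approximations of $f$ are also composed with the similarity that normalizes $f$ there. Up to translation, Lemma~\ref{l:cut} will be applied to only finitely many configurations of sets. All bounds will therefore depend only on $K$.

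\emph{Step 1: fragmentation.} There is an absolute constant $\eta_0>0$ with the following property. A tame diffeomorphism $h$ of $\RR^3$ with $\|h-\Id\|\le\eta_0$ is joined to $\Id$ by a tame isotopy that moves points a bounded distance and is stationary at distance more than $1000$ from $\{h\ne\Id\}$.

Let $Z_j$ be the union of the cubes of colour at most $j$, and put $h_0=h$. Suppose that $h_j$ is close to $\Id$ and equals $\Id$ on $Z_j(t_j)$. For each cube $Q$ of colour $j+1$, apply Lemma~\ref{l:cut} to $h_j$ with
\[
\Omega=Q(1),\quad Y=\overline{Q(t_{j+1})},\quad Z=\overline{Z_j(t_{j+1})},\quad Z'=Z_j(t_j).
\]
Make the trivial choice if $h_j=\Id$ on $\Omega$. The sets $\Omega$ are disjoint, so the resulting maps combine into one diffeomorphism $\psi_{j+1}$. Then $h_{j+1}=\psi_{j+1}^{-1}\circ h_j$ is the identity on $Z_{j+1}(t_{j+1})$. The tolerances are chosen backwards from $j=64$. Finally $h=\psi_1\circ\dots\circ\psi_{64}$, and we compose the corresponding isotopies.

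\emph{Step 2: approximation at one scale.} Call a cube $Q$ \emph{good} if $\|f-P\|\le\theta\diam f(Q)$ on $Q(2)$ for some affine $P$. We show that, for small $\theta=\theta(K)$, there is a tame diffeomorphism $F$ of $\RR^3$ with
\[
\|f^{-1}\circ F-\Id\|\le\eta_0/4,\qquad F=f*\zeta_1\text{ on the good cubes.}
\]
Now let $Z_j$ be the union of the good cubes and the cubes of colour at most $j$. We construct tame embeddings $F_j$ of $Z_j(t_j)$ with $\|f^{-1}\circ F_j-\Id\|\le e_j$. The numbers $e_{64}\le\eta_0/4$, $e_{63},\dots,e_0$ are chosen in this order, with $2e_j<t_j$, and $\theta$ is chosen last.

Put $F_0=f*\zeta_1$. On $Q(3/4)$, for a good cube $Q$, this map is $C^1$-close to $P$, which is uniformly invertible after normalization by quasisymmetry. Points with the same image are within $2e_0$ of each other, so $F_0$ is an embedding of $Z_0(t_0)$.

Given $F_j$, let $Q$ have colour $j+1$. By Fact~\ref{f:top}\ref{i:moise}, there is a smooth embedding $F_Q$ of $Q(2)$ with $\|f^{-1}\circ F_Q-\Id\|\le e_j$. By Fact~\ref{f:qc}\ref{i:cpt}, after normalization we can take $F_Q$ from a fixed finite list. On $\Omega=Z_j(t_j)\cap Q(1)$, the map $F_Q^{-1}\circ F_j$ is within $2e_j$ of $\Id$. Lemma~\ref{l:cut} gives a tame $\psi$, close to $\Id$, that agrees with this map on the closure of $Z_j(2t_{j+1})\cap Q(2t_{j+1})$.

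The maps $F_j$ on $Z_j(2t_{j+1})$ and $F_Q\circ\psi$ on the sets $Q(2t_{j+1})$ thus fit together. Let $F_{j+1}$ be the restriction of the result to $Z_{j+1}(t_{j+1})$. Two points with the same image are within $2e_{j+1}$, so they lie in one of the larger pieces and coincide. Hence $F_{j+1}$ is an embedding. The proper embedding $F=F_{64}$ is the required diffeomorphism.

\emph{Step 3: joining consecutive scales.} By rescaling, Step 2 defines $f_r$ for every $r\in2^{\ZZ}$. It suffices to join $F=f_1$ to $F'=f_{1/2}$.

Call a unit cube $Q$ \emph{very good} if $\|f-P\|\le\theta'\diam f(Q)$ on $Q(10)$ for some affine $P$, where $\theta'=\theta'(K)$ is much smaller than $\theta$. On $Q(1)$ we then have $F=f*\zeta_1$ and $F'=f*\zeta_{1/2}$, and both are $C^1$-close to $P$. Choose $0\le\chi\le1$, with uniformly bounded derivatives, equal to $1$ on the very good cubes and supported in their $1$-neighbourhood. The maps
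\[
F+t\chi\,(F'-F),\qquad0\le t\le1,
\]
are proper local diffeomorphisms, hence diffeomorphisms, and they are tame. Let $F''$ be the last one. For small $\theta'$ we have $\|f^{-1}\circ F''-\Id\|\le\eta_0/2$. So $h=(F'')^{-1}\circ F'$ is within $\eta_0$ of $\Id$, and it is the identity on the very good cubes. If $(h^t)$ is the isotopy from Step 1, then $F''\circ h^t$ joins $F''$ to $F'$.

Concatenate the two paths and parametrize them smoothly by $r\in[1/2,1]$, keeping them constant near the endpoints and the junction. Do the same at every dyadic scale. Tameness gives (S1).

If the hypothesis of (S2) holds at $(x,r)$, with $r\in[1/2,1]$ and $M$ large, then all cubes within distance $2000$ of $x$ are very good. Near $x$, the map $f_r$ is then a convex combination of $f*\zeta_1$ and $f*\zeta_{1/2}$ whose weights depend only on $r$. This gives (S2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
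Combine Theorem~\ref{t:fact} with Propositions~\ref{p:conv} and~\ref{p:three}.
\end{proof}

\begin{corollary}
Let $\eps>0$.
\begin{enumerate}
\item Every quasiconformal homeomorphism of the sphere $\mathbb S^3$ is a finite composition of $(1+\eps)$-quasiconformal homeomorphisms of $\mathbb S^3$.
\item Every bi-Lipschitz homeomorphism of $\RR^3$ is a finite composition of quasiconformal homeomorphisms whose derivatives are, almost everywhere, similarities composed with symmetric matrices of modulus of averagedness at most $\eps$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i): After composing with a rotation, the mapping fixes a point. Apply Theorem~\ref{t:main} in stereographic coordinates. (ii): Bi-Lipschitz homeomorphisms are quasiconformal. Apply Theorem~\ref{t:main} and the polar decomposition.
\end{proof}

\begin{remark}
Even when $f$ is bi-Lipschitz, we do not claim that the factors are bi-Lipschitz, because the correction controls the shape of the derivative and not its size. For $n\ge4$, Theorem~\ref{t:fact} applies to every quasiconformal mapping with a smoothing, but our construction of smoothings for arbitrary mappings uses the topology of dimension three. We leave the general case in those dimensions open.
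\end{remark}

\end{document}
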